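# Identifying an $N$ Time-Slice Dynamic Chain Event Graph from Its Survivors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $N$ Time-Slice Dynamic Chain Event Graph ($N$T-DCEG) with terminating events loses units as time passes. We ask what can be learned about it when records exist only for the units that stay. Survival changes the transition probabilities, but the colours of the graph can reveal the change, and can even determine the rate at which the unrecorded units left. For every $N$T-DCEG we classify each primitive probability, each product of powers of these, and the retention rate as generically identified, finitely ambiguous or undetermined. Finite ambiguity has exactly one source, which we call a folded block of stages. Undetermined quantities can be recognised in polynomial time, whereas deciding generic identification is coNP-complete. We apply the results to the prison model of Collazo and Smith.

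## 1. Introduction

Collazo and Smith [1] introduced the $N$T-DCEG to describe discrete longitudinal processes with asymmetric developments, and attached a finite Markov chain to it. When the event tree has terminating events, this chain has an absorbing state. In their model of radicalisation in a prison, the terminating event is transfer to another prison.

Suppose that an inmate's file leaves with him. What do the remaining files tell us about the process, and about the inmates who left? This paper has three objectives:

1. We describe when two parameter values produce the same survivors.
2. We give a complete criterion for generic identification from survivors, which separates unique recovery from recovery up to finitely many alternatives.
3. We determine the computational complexity of this problem.

**Example 1.** In each week of the model of [1], an inmate has one of three levels of contact with recruiters. He is then classed as resilient, vulnerable or adopting radicalisation, and finally stays or is transferred. We shall show that the files of long-staying inmates generically identify all weekly contact and radicalisation probabilities, but not the transfer probabilities. If only inmates adopting radicalisation can be transferred, then the transfer probability is identified too, although no transfer is ever observed.

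**Example 2.** Each week an inmate has contact with a recruiter or not, independently of the past. He may then be reported, with one stage for each pattern of contact over this week and the last. Only a reported inmate can be transferred. Consider two prisons.

| Probability of | Prison I | Prison II |
|---|---|---|
| contact | 4/13 | 9/13 |
| report, given contact in both weeks | 23/32 | 23/24 |
| report, given contact in just one week (either stage) | 1/4 | 3/4 |
| report, given contact in neither week | 1/24 | 9/32 |
| transfer, given a report | 0.1 | 0.9 |

In the long run Prison I loses about 2% of its remaining inmates each week, and Prison II about 67%. Yet their long-staying inmates follow exactly the same process. No third parameter value produces this process, and the ambiguity persists when the probabilities are perturbed.

Earlier work on selection mainly concerns Bayesian networks. Bareinboim, Tian and Pearl [2] give graphical conditions for recovery at all parameter values. The closest work is by Evans and Didelez [3], who showed that independence constraints can give generic recovery and characterised finiteness of the set of solutions for particular networks. Armen and Evans [4] study the constraints that selected networks satisfy. In dynamic settings, Shenvi and Smith [5] build DCEGs for the units that remain in a population, and Lalovic, Georgiou and Kiss [6] develop likelihood inference for birth–death processes conditioned on survival. These works do not give a criterion for arbitrary stage structures, where one probability can occur many times along a path.

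Several of our tools are established. The decomposition in Section 3 is the usual one for the minimisers of a submodular function [7], and similar counts occur in sparse elimination [8]. Our monotone blocks satisfy a known sign condition for injectivity [9, 10]. Our linear blocks are the systems with a single complex solution classified by Esterov and Gusev [11]. The main new step shows that these are the only two ways in which a block can have a generically unique *positive* solution. We then find exactly how far the ambiguity of any other block spreads.

Section 2 describes the survivors. Section 3 arranges the stages into blocks. Section 4 states the main results and returns to the examples, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Describing the Survivors of an $N$T-DCEG

We use the terminology of [1]. An $N$T-DCEG $\mathbb C$ is a finite directed graph whose vertices, the positions, are grouped by colour into stages. After an optional time-invariant tree $\mathcal T_{-1}$, each time-slice unfolds according to one finite tree $\mathcal T$. From slice $N-1$ on, a unit moves in the cyclic subgraph $\mathbb D_H$. It begins each such slice at a *head position*, determined by its time-invariant type and its previous $N-1$ slices. We assume a tree of Type B, so some but not all leaves of $\mathcal T$ terminate the process.

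A *symbol* is a stage together with one of its outcomes, and each edge $e$ carries a symbol $a(e)$. Let $U$ be the set of stages in the slices being sampled. Let $\Sigma_u$ be the set of symbols of stage $u$, and put $\Sigma=\bigcup_u\Sigma_u$. The parameter space is
$$\Theta=\Big\{\theta\in\mathbb R_{>0}^{\Sigma}:\ \sum_{a\in\Sigma_u}\theta_a=1\text{ for all }u\in U\Big\}.$$
Write $\theta^m=\prod_a\theta_a^{m_a}$, and let $n(\gamma)\in\mathbb Z^\Sigma$ count the symbols along a walk $\gamma$.

### 2.1. Two Sampling Schemes

**Definition 1.** Fix $t\ge0$. The **law of the completers** is the distribution $Q$ of a unit's path up to the end of slice $t$, given that it has not terminated.

Here let $\Gamma$ be the set of surviving paths, and put $\tau(\gamma)=t+1$. The **retention rate** $\lambda$ is the $(t+1)$th root of the survival probability. Taking $t=0$ covers an ordinary Chain Event Graph in which some outcomes are never recorded.

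**Definition 2.** Suppose $\mathcal T_{-1}=\emptyset$. The **law of the long-stayers** consists of the limits $q_e$, as $k\to\infty$, of the edge probabilities in $\mathbb D_H$ given survival for $k$ further slices.

These limits are classical [12]. Let $\mathbb G$ be $\mathbb D_H$ without its sink and without the positions from which termination is certain. Put $\tau(e)=1$ if $e$ enters a head position, and $\tau(e)=0$ otherwise.

Any surviving slice can follow any other. So $\mathbb G$ is strongly connected, and the transition matrix between head positions has a positive $(N-1)$th power. In this scheme the **retention rate** $\lambda$ is its Perron root. The right Perron vector extends to a positive function $h$ on $\mathbb G$ with
$$h(w)=\sum_{e=(w,w')}\theta_{a(e)}\lambda^{-\tau(e)}h(w').\tag{1}$$
Up to scaling $h$, the pair $(\lambda,h)$ is the only positive solution of (1). The probability of completing $k$ more slices from $w$ is asymptotic to a constant times $\lambda^kh(w)$. Hence
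$$q_e=\theta_{a(e)}\lambda^{-\tau(e)}h(w')/h(w),\qquad e=(w,w').\tag{2}$$
Here let $\Gamma$ be the set of non-empty closed walks of $\mathbb G$. Let $Q(\gamma)$ be the product of the $q_e$ along $\gamma$, and $\tau(\gamma)\ge1$ the sum of the $\tau(e)$.

### 2.2. Equivalent Parameters

Fix either scheme, and call two parameter values **equivalent** if they give the same law. Define the rational subspace
$$K=\operatorname{span}\big\{n(\gamma)/\tau(\gamma)-n(\gamma')/\tau(\gamma'):\gamma,\gamma'\in\Gamma\big\}\subseteq\mathbb R^\Sigma .$$

**Theorem 1.** *The values $\theta$ and $\theta'$ are equivalent if and only if $x=\log\theta'-\log\theta$ lies in $K^\perp$. In that case $\lambda(\theta')/\lambda(\theta)=\theta'^{\,m}/\theta^m$, where $m=n(\gamma)/\tau(\gamma)$ for any $\gamma\in\Gamma$.*

*Proof.* In both schemes $Q(\gamma)=\theta^{n(\gamma)}\lambda^{-\tau(\gamma)}$. So equivalence gives $\langle n(\gamma),x\rangle=c\,\tau(\gamma)$ on $\Gamma$, with $e^c=\lambda(\theta')/\lambda(\theta)$.

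Conversely, suppose this identity holds for some $c$. For completers, all surviving path probabilities are multiplied by one constant, so $Q$ is unchanged. For long-stayers, $x_{a(e)}-c\tau(e)$ sums to zero around every closed walk of a strongly connected graph. So there is a function $g$ on the positions with
$$x_{a(e)}=g(w')-g(w)+c\,\tau(e)\quad\text{for all }e=(w,w').\tag{3}$$
Then $(\lambda e^c,he^{-g})$ solves (1) for $\theta'$, and (2) is unchanged. ∎

The space $K^\perp$ can be computed by solving the linear equations (3). For completers, use (3) with $c=0$ on the surviving part of the graph unrolled to slice $t$, with its surviving ends merged.

Equation (2) shows that positions of the same colour can behave differently among survivors. This disagreement is evidence of attrition. Let $f_e$ be the long-run number of traversals of $e$ per slice by a long-stayer. Let $\bar\theta_a$ be the proportion of these traversals, within the stage of $a$, that carry $a$.

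**Corollary 1.** *For every $\theta\in\Theta$, we have $-\log\lambda\ge\sum_ef_e\log(q_e/\bar\theta_{a(e)})$.*

*Proof.* The $f_e$ form a circulation with $\sum_ef_e\tau(e)=1$. So (2) gives the familiar Donsker–Varadhan identity $-\log\lambda=\sum_ef_e\log(q_e/\theta_{a(e)})$. Now apply Gibbs' inequality in each stage. ∎

## 3. Critical Sets and Blocks of Stages

Let $V=\mathbb R^\Sigma/K$. Write $[m]$ for the class of $m$, and $v_a$ for the class of the unit vector of symbol $a$. We identify $K^\perp$ with the dual of $V$, so that $x_a=x(v_a)$.

By Theorem 1, the values equivalent to $\theta$ correspond to the **solutions** $x\in V^*$ of
$$F_u(\theta,x):=\sum_{a\in\Sigma_u}\theta_ae^{x(v_a)}-1=0,\qquad u\in U.\tag{4}$$
A solution multiplies $\theta^m$ by $e^{x([m])}$. For $S\subseteq U$, let $V_S$ be the span of the vectors $v_a$ of the stages in $S$.

**Definition 3.** The **deficit** of $S$ is $d(S)=\dim V_S-|S|$. A set is **critical** if it minimises $d$ over all subsets of $U$.

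The deficit is the number of free probabilities in $S$, less the number of independent vectors of $K$ that involve only $S$. Observe that
$$d(S)+d(S')-d(S\cup S')-d(S\cap S')=\dim(V_S\cap V_{S'})-\dim V_{S\cap S'}\ge0.$$
So unions and intersections of critical sets are critical, and
$$V_S\cap V_{S'}=V_{S\cap S'}\quad\text{for critical }S,S'.\tag{5}$$
Let $S^-$ and $S^+$ be the smallest and the largest critical sets.

**Definition 4.** Two stages of $S^+\setminus S^-$ are in the same **block** if they belong to the same critical sets. For a block $B$, let $S_B$ be the smallest critical set containing it, and put $W_B=V_{S_B}/V_{S_B\setminus B}$.

The set $S_B\setminus B$ is critical, being the union of $S^-$ and the sets $S_{B'}$ of the other blocks $B'\subseteq S_B$. No critical set lies strictly between it and $S_B$. Writing $\bar v_a$ for the image of $v_a$ in $W_B$, we obtain:

**(E)** *The space $W_B$ has dimension $|B|$. The vectors $\bar v_a$ of any non-empty proper subset $B'\subset B$ span at least $|B'|+1$ dimensions.*

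For $u\in B$, put $P_u=\{0\}\cup\{\bar v_a:a\in\Sigma_u\}$.

**Definition 5.** A block $B$ is

1. **monotone** if the determinants $\det(\bar v_{a_u})_{u\in B}$, over all choices $a_u\in\Sigma_u$, do not take both signs;
2. **linear** if there are $|B|+1$ affinely independent points in $W_B$ such that each $P_u$ is a translate of a subset of them;
3. **folded** if it is neither monotone nor linear.

Let $S^*$ be the largest critical set that contains no folded block.

For instance, a single binary stage with vectors $1$ and $2$ is monotone. Two binary stages that both have vectors $e_1,e_2$ form a linear block that is not monotone. A single binary stage with vectors $1$ and $-1$ is folded. Its equation $\theta y+(1-\theta)/y=1$ has the second root $y=(1-\theta)/\theta$, which exchanges $\theta$ and $1-\theta$.

## 4. Reading Identifiability in an $N$T-DCEG

**Definition 6.** Consider the values that a function of $\theta$ takes on the equivalence class of $\theta$. The function is

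1. **identified** if, for almost all $\theta$, there is just one value;
2. **twinned** if there are finitely many values for almost all $\theta$, and at least two for all $\theta$ in a non-empty open set;
3. **undetermined** if, for almost all $\theta$, the values include a non-trivial interval.

**Theorem 2.** *In either sampling scheme, and for every $m\in\mathbb R^\Sigma$, the function $\theta^m$ is*

1. *identified if $[m]\in V_{S^*}$;*
2. *twinned if $[m]\in V_{S^+}\setminus V_{S^*}$;*
3. *undetermined if $[m]\notin V_{S^+}$.*

*The retention rate is classified by taking $m=n(\gamma)/\tau(\gamma)$ for any $\gamma\in\Gamma$.*

*Proof.* See Appendix A. ∎

A stage with $V_{\{u\}}\subseteq V_S$ must belong to the critical set $S$, since adding it would otherwise lower the deficit. This gives the following.

**Corollary 2.** *All primitive probabilities are identified if and only if $U$ is critical and every block is monotone or linear.*

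**Example 1 (continued).** We sample long-stayers and number the stages as in [1]. A head position is a pair $(n,b)$, where $n$ is the contact level, and $b=1$ for an inmate adopting radicalisation and $b=0$ otherwise. The stages are as follows.

- Stages $u_6,u_7,u_8$ give the contact probabilities $p_{nn'}$.
- Stages $u_9,u_{10},u_{11}$ give the probabilities $r_{n'\rho}$ of the new degree of radicalisation $\rho$ when $b=0$.
- Stage $u_{12}$ gives the corresponding probabilities $z_\rho$ when $b=1$.
- Stages $u_{13},u_{14}$ give the probabilities $\sigma_{b'}$ of staying, where $b'=b(\rho)$.

Solving (3) gives
$$x(p_{nn'})=\kappa+\alpha_{n'}-\alpha_n,\qquad x(r_{n'\rho})=\xi_{b(\rho)},$$
$$x(z_\rho)=\xi_{b(\rho)}-\beta,\qquad x(\sigma_b)=c-\kappa-\xi_b+b\beta .$$
The free coordinates are $\kappa$, two differences of the $\alpha_n$, $\xi_0$, $\xi_1$, $\beta$, $c$ and the two transfer symbols.

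The minimum deficit is $-1$, with $S^-=\{u_9,u_{10},u_{11}\}$ and $S^+=\{u_6,\dots,u_{12}\}$. There are two blocks. The block $\{u_{12}\}$ is monotone, because its vectors coincide in $W_B$.

The block $\{u_6,u_7,u_8\}$ is also monotone. If its determinants took both signs, then by continuity some positive stochastic matrix $p$ would satisfy $\kappa\mathbf 1+p\alpha-\alpha=0$ with $\kappa\neq0$ or $\alpha$ non-constant. But multiplying by the stationary distribution of $p$ gives $\kappa=0$, and then $\alpha$ is constant.

So $S^*=S^+$. All of $p$, $r$, $z$ and the ratio $\sigma_1/\sigma_0$ are identified, while $\sigma_0$, $\sigma_1$ and $\lambda$ are undetermined.

If only inmates with $b'=1$ can be transferred, then $u_{13}$ disappears and $c=\kappa+\xi_0$. Now $\{u_{14}\}$ is a third monotone block, and everything is identified.

**Example 2 (continued).** Index matrices by last week's and this week's contact, listing contact first. Let $A_0$ and $A_1$ hold the probabilities of a surviving week without and with a report.

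By (3), equivalent parameters change $(A_0,A_1)$ by a common positive factor and a common diagonal conjugation. If $\sigma$ is the probability of staying after a report, then $A_0+A_1/\sigma$ is stochastic with equal rows. So every equivalent value $\sigma'$ satisfies $\det(\sigma'A_0+A_1)=0$. Conversely, each root in $(0,1)$ gives exactly one equivalent parameter, since a positive matrix can be scaled and diagonally conjugated to exactly one stochastic matrix. This is a dynamic analogue of the determinant equations in [3].

For both prisons, up to diagonal conjugation,
$$A_0=\frac{k}{104}\begin{pmatrix}3&12\\12&23\end{pmatrix},\qquad A_1=\frac{0.3\,k}{104}\begin{pmatrix}23&12\\12&3\end{pmatrix},$$
with $k=3$ in Prison I and $k=1$ in Prison II. The determinant is a non-zero multiple of $(\sigma'-0.9)(\sigma'-0.1)$. Both roots are simple, so both persist under perturbation. The transfer probability and the retention rate are therefore twinned.

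The two boundaries in Theorem 2 differ in complexity. Below, the input is the coloured graph, a rational vector $m$ and, for completers, $t$ in unary.

**Theorem 3.** *In either sampling scheme, one can decide in polynomial time whether $\theta^m$ is undetermined. Deciding whether it is identified is coNP-complete. This remains so for the retention rate, or for one primitive probability, in a 2T-DCEG with at most five events per slice.*

*Proof.* See Appendix B. ∎

## 5. Conclusions

The colours of an $N$T-DCEG are elicited to express independences, but they also carry information about units that were never recorded. A count of parameters over sets of stages decides what survivors determine up to finitely many alternatives. The folded blocks then decide which of those quantities are unique. Unless P = NP, no polynomial-time rule, graphical or otherwise, can replace this second step.

For a twinned quantity, a locally unique fit can be badly wrong, as Example 2 shows. Information from outside the sample, such as a rough count of departures, is then needed to choose between the alternatives.

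We have assumed a known stage structure and, for long-stayers, a single type of unit. Learning the stages from survivors, and estimating near the exceptional parameter values, remain open.

## Appendix A. Proof of Theorem 2

A *configuration* is a finite set of stages whose symbols carry vectors $v_a$ that generate a full lattice in a space $V$. Equation (4) and Definitions 3–5 make sense for any configuration. We prove the theorem in this generality, for the values $x(\ell)$ of solutions at a vector $\ell=[m]$. The claim about $\lambda$ then follows from Theorem 1.

Each $R\subseteq U$ is a configuration in $V_R$, and solutions restrict to it. Each block $B$ is a configuration in $W_B$. Fix norms on all the dual spaces.

Put $\mu_u(\theta)=\sum_{a\in\Sigma_u}\theta_av_a$. Rado's theorem [13] says that finitely many sets of vectors have linearly independent representatives if every $j$ of the sets span at least $j$ dimensions. A choice of representatives is a vertex of the closure of $\Theta$, and minors are polynomial in $\theta$. Hence:

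**(R)** *If every $j$ stages of $R$ span at least $j$ dimensions modulo a subspace $V'$, then the $\mu_u(\theta)$, $u\in R$, are independent modulo $V'$ for almost all $\theta$.*

Let $Z(x)$ be the set of stages on all of whose vectors $x$ vanishes. Call a solution $(\theta,x)$ *regular* if the gradients
$$\sum_{a\in\Sigma_u}\theta_ae^{x(v_a)}v_a,\qquad u\notin Z(x),$$
are independent modulo $V_{Z(x)}$.

Call $\ell$ *movable* in a configuration if, for every $\varepsilon>0$, all $\theta$ in some non-empty open set have a solution with $\|x\|<\varepsilon$ and $x(\ell)\ne0$. The argument uses Lemmas 1–3, which are proved below.

**Undetermined quantities.** Let $\ell\notin V_{S^+}$. By maximality of $S^+$, any $j\ge1$ stages outside $S^+$ span at least $j+1$ dimensions modulo $V_{S^+}$. So (R) applies with $V'=V_{S^+}+\mathbb R\ell$.

For almost all $\theta$, the map $x\mapsto\big((F_u)_{u\notin S^+},x(\ell)\big)$ on $V_{S^+}^\perp$ is therefore a submersion at $0$. The equations of $S^+$ hold on this whole subspace. So $x(\ell)$ takes all sufficiently small values on solutions.

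**Finiteness.** Work in the configuration $S^+$. By Lemma 1, for almost all $\theta$ every solution is regular and has a critical set $Z=Z(x)$. Then $\dim(V_{S^+}/V_Z)=|S^+\setminus Z|$, so $x$ is isolated among the solutions with the same $Z$.

In the coordinates $e^{x(b_i)}$, where $(b_i)$ is a lattice basis, those solutions form a semialgebraic set. A discrete semialgebraic set is finite. So $x(\ell)$ takes finitely many values when $\ell\in V_{S^+}$.

**Identified quantities.** The preceding step shows that, for almost all $\theta$, every solution vanishes on $V_{S^-}$. Take the blocks $B\subseteq S^*$ in order of increasing $|S_B|$. By induction, $x$ vanishes on $V_{S_B\setminus B}$, and so induces a solution of the configuration $B$. It suffices to show that this configuration has only the zero solution for almost all $\theta$.

Suppose $B$ is monotone. Put $\varphi(s)=(e^s-1)/s>0$, with $\varphi(0)=1$. Equation (4) says that $x$ annihilates the vectors
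$$\sum_{a\in\Sigma_u}\theta_a\varphi(x(\bar v_a))\,\bar v_a,\qquad u\in B.$$
Their determinant is a combination, with positive coefficients, of the determinants in Definition 5. Those do not take both signs, and by (E) and Rado's theorem one is non-zero. So the vectors form a basis, and $x=0$.

Suppose $B$ is linear, with points $p_0,\dots,p_k$. Since $0\in P_u$, we can write $\bar v_a=p_{j(a)}-p_{j(u)}$ for $a\in\Sigma_u$. With $y_j=e^{x(p_j)}$, equation (4) becomes $\sum_a\theta_ay_{j(a)}=y_{j(u)}$.

By affine independence, $y_j=s+\xi(p_j)$ for some real $s$ and linear form $\xi$. The equations now read $\xi(\mu_u(\theta))=0$ for $u\in B$. By (R), for almost all $\theta$ this forces $\xi=0$. All the $y_j$ are then equal, so $x=0$.

**Twinned quantities.** Let $\ell\in V_{S^+}\setminus V_{S^*}$, so that a folded block exists. We show that $\ell$ is movable in $U$.

For each folded block $B$, Lemma 3 gives a symbol $a$ of $B$ such that $\bar v_a$ is movable in $B$. Solutions of $B$ lift to solutions of $S_B$ that vanish on $V_{S_B\setminus B}$. So $v_a$ is movable in $S_B$, and hence in $S^+$ by Lemma 2.

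Fix $\varepsilon>0$. By Lemma 1(a), the configuration $S^+$ has a regular solution $(\theta_B,x_B)$ with $\|x_B\|<\varepsilon$ and $x_B(v_a)\neq0$. By Lemma 1(c), the set $Z(x_B)$ is critical, and it does not contain $B$.

The intersection of these sets over all folded $B$ is critical and contains no folded block. So it lies in $S^*$, and (5) gives
$$\bigcap_{B\text{ folded}}V_{Z(x_B)}\subseteq V_{S^*}.$$
Hence $\ell\notin V_{Z(x_B)}$ for some $B$. By Lemma 1(b), a non-empty open set of parameters has solutions with $\|x\|<\varepsilon$ and $x(\ell)\neq0$. Thus $\ell$ is movable in $S^+$, and by Lemma 2 in $U$. ∎

**Lemma 1.**

*(a) For almost all $\theta$, every solution is regular.*

*(b) Let $(\theta,x)$ be a regular solution and let $\ell\notin V_{Z(x)}$. For each neighbourhood of $x$, all parameters in some non-empty open set have a solution $x'$ in that neighbourhood with $x'(\ell)\ne0$.*

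*(c) In the configuration $S^+$, the set $Z(x)$ is critical for every regular solution.*

*Proof.* Let $I_Z\subseteq\Theta\times V_Z^\perp$ be the set of solutions with $Z(x)=Z$. For $u\notin Z$, the numbers $e^{x(v_a)}$ have weighted mean $1$ and are not all $1$, so they are not all equal. Thus $F_u$ has non-zero derivative along the simplex of $u$.

Different stages have different simplices. So the derivative of $(F_u)_{u\notin Z}$ in $\theta$ is onto. It follows that $I_Z$ is a manifold, and that its projection to $V_Z^\perp$ is a submersion. Its projection to $\Theta$ is a submersion exactly where the derivative in $x$ is onto, that is, at the regular solutions. Sard's theorem gives (a).

For (b), the projection to $V_Z^\perp$ is open, so we can move to a nearby point of $I_Z$ with $x(\ell)\ne0$. This point is still regular. The image in $\Theta$ of a small neighbourhood of it is the required open set.

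For (c), regularity gives $\dim V_{S^+}-\dim V_Z\ge|S^+\setminus Z|$, which says that $d(Z)\le d(S^+)$. ∎

**Lemma 2.** *Let $S$ be critical and let $S\subseteq R\subseteq U$. A vector that is movable in $S$ is movable in $R$.*

*Proof.* Since $S$ is critical, (R) gives a parameter $\theta^0$ on $R\setminus S$ whose vectors $\mu_u$ are independent modulo $V_S$. Choose a linear extension map $\iota:V_S^*\to V_R^*$. Given a solution $x_S$ of $S$, we look for $x=\iota(x_S)+z$, where $z$ vanishes on $V_S$.

The equations of $R\setminus S$ hold at $(\theta^0,x_S,z)=(\theta^0,0,0)$, and their derivative in $z$ is onto there. They do not involve the probabilities of $S$. By the implicit function theorem, they have a solution $z$ that is defined near $(\theta^0,0)$ and tends to zero at that point. Now take the product of the open set supplied for $S$ with a small neighbourhood of $\theta^0$. ∎

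**Lemma 3.** *In a folded block, some vector $\bar v_a$ is movable.*

*Proof.* Work in the configuration $B$ and omit the bars. Let $k=|B|$ and $D=\dim\Theta$, and let $\Lambda$ be the lattice generated by the $v_a$.

*Step 1: some linear form takes both signs in every stage.* Since $B$ is not monotone, $\det(\mu_u(\theta))_u$ takes both signs on $\Theta$. Its zero set disconnects $\Theta$, so it has dimension $D-1$. At each zero, some unit vector $x$ annihilates all the $\mu_u(\theta)$.

Fix a non-empty proper subset $Z\subset B$. By (E), the unit vectors with $Z(x)=Z$ form a set of dimension at most $k-|Z|-2$. For each of them, the equations $x(\mu_u)=0$ with $u\notin Z$ are non-trivial conditions on $k-|Z|$ different simplices. So the zeros arising from $Z$ form a semialgebraic set of dimension at most $D-2$.

Some zero therefore has an annihilator $x$ with $Z(x)=\emptyset$. Since $\theta>0$, each stage then has symbols $a_u^+$ and $a_u^-$ with
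$$x(v_{a_u^+})>0>x(v_{a_u^-}).$$
These inequalities define a non-empty open cone $C$.

*Step 2: there is a non-trivial simple complex solution.* We use two published results about the mixed volume $\mathrm{MV}$ of the polytopes $\operatorname{conv}P_u$, normalised with respect to $\Lambda$.

- Bernstein [14]: a generic system of Laurent polynomials with supports $P_u$ has exactly $\mathrm{MV}$ zeros in the torus $\mathbb T=\operatorname{Hom}(\Lambda,\mathbf C^*)$, all of them simple.
- Esterov and Gusev [11, Proposition 1 and Theorems 1–2]: under (E), $\mathrm{MV}\ge1$. Equality holds if and only if the polytopes are translates of faces of a single unimodular lattice simplex.

The only lattice points of a unimodular simplex are its vertices. Since $B$ is not linear, it follows that $\mathrm{MV}\ge2$.

Take a generic system, with non-zero coefficients and two simple zeros. Translate in $\mathbb T$ to put the first zero at $1$, and scale each equation to have constant term $-1$. The system now has the form
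$$\sum_{a\in\Sigma_u}\theta_ay^{v_a}=1,\qquad u\in B,\tag{6}$$
with $\theta$ in the complex affine span $\Theta_{\mathbf C}$ of $\Theta$. The second zero persists under perturbation. So all $\theta$ in a non-empty open subset of $\Theta_{\mathbf C}$ have a zero $y\ne1$ at which
$$J(\theta,y):=\det\Big(\sum_{a\in\Sigma_u}\theta_ay^{v_a}v_a\Big)_{u\in B}\ne0.$$

Let $Z$ be the set of stages in which every $y^{v_a}$ equals $1$. Then $Z\ne B$, because the $v_a$ generate $\Lambda$. If $Z\ne\emptyset$, then by (E) the point $y$ lies in a subgroup of dimension at most $k-|Z|-1$. For each such $y$, (6) imposes $k-|Z|$ independent conditions on $\theta$. So this case covers a set of $\theta$ of complex dimension at most $D-1$.

Hence $J$ is non-zero at some point of
$$Y=\{(\theta,y)\text{ satisfying (6)}:\text{ in no stage are all the }y^{v_a}\text{ equal}\}.$$

*Step 3: there are small regular real solutions.* The variety $Y$ is a bundle of affine spaces over a non-empty Zariski open subset of $\mathbb T$, so it is irreducible.

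In each stage, solve (6) and $\sum_a\theta_a=1$ for the probabilities of $a_u^+$ and $a_u^-$. This parametrises a dense open subset of $Y$ by $y$ and the remaining probabilities. By Step 2, $J$ is a non-zero rational function of these coordinates.

Now take $y=e^x$, with $x\in C$ and $\|x\|<\varepsilon$. Then $y^{v_{a_u^+}}>1>y^{v_{a_u^-}}$. So the two solved probabilities are positive whenever the remaining ones are positive and small enough. This gives a non-empty open set of real coordinates, on which a non-zero rational function cannot vanish identically.

We obtain a regular solution with $\theta\in\Theta$, $Z(x)=\emptyset$ and $\|x\|<\varepsilon$. By Lemma 1(b), each $v_{a_u^+}$ is movable. ∎

## Appendix B. Proof of Theorem 3

**Upper bounds.** Equation (3) gives $K$ in polynomial time. The deficit is submodular, and submodular functions can be minimised in polynomial time [15]. Minimising with given stages forced in or out yields $S^-$, $S^+$, the blocks and the sets $S_B$. In particular, we can test whether $[m]\in V_{S^+}$.

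Suppose that $[m]\in V_{S^+}$. Let $S^B$ be the largest critical set not containing $B$. By (5), $[m]\notin V_{S^*}$ if and only if $[m]\notin V_{S^B}$ for some folded block $B$. So it suffices to certify that a block is folded. Two determinants of opposite sign certify that it is not monotone.

A block is linear exactly when $\mathrm{MV}=1$. One direction was shown in Lemma 3. For the other, the $\bar v_a$ of a linear block are differences of its points and span $W_B$. They therefore form a connected graph on those points, and generate all their differences. So the simplex is unimodular.

It remains to certify that $\mathrm{MV}\ge2$. Give heights $\omega_u$ to the points of each $P_u$. A *mixed cell* is a choice of two points from each $P_u$, with independent differences, such that for one linear form $\xi$ the chosen points are exactly the minimisers of $\xi+\omega_u$ on $P_u$. For generic heights, $\mathrm{MV}$ is the sum over mixed cells of the absolute determinants of these differences in a basis of $\Lambda$ [16].

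Mixed cells persist under small changes of the heights. So $\mathrm{MV}\ge2$ exactly when some heights admit one or two cells whose absolute determinants total at least $2$. Given the cells, the existence of the heights and linear forms is a linear feasibility problem. This proves membership in coNP.

**A hard configuration.** Deciding whether all principal minors of an integer $k\times k$ matrix $A$ are non-negative is coNP-complete [17]. By doubling $A$, we may assume that its entries are even.

Let $\mathcal P$ be the configuration in $\mathbb R^k$ with $k$ binary stages, where stage $i$ has the vector $e_i$ and the $i$th row of $A$. Put $\ell=\sum_ie_i$.

Every deficit is non-negative, so the empty set and the full set are both critical. A set $S$ is critical exactly when $V_S=\operatorname{span}\{e_i:i\in S\}$. Hence the blocks put $A$ in block triangular form, and $\ell\in V_{S^*}$ if and only if no block is folded.

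The determinants of a block $B$ are $1$ and the principal minors of $A_{BB}$. Every principal minor of $A$ is a product of such minors. So all blocks are monotone exactly when all principal minors of $A$ are non-negative.

If $B$ is linear, the vectors $e_i$, $i\in B$, form a spanning tree on its points. Every difference of two points then has coordinates in $\{0,\pm1\}$. Since $A$ is even, $A_{BB}=0$, and $B$ is monotone.

By Appendix A, $\ell$ is therefore identified in $\mathcal P$ if all principal minors of $A$ are non-negative, and is movable otherwise.

**Realising $\mathcal P$ in a 2T-DCEG.** All slices are coloured alike, without reference to the past. In both schemes, $x\in K^\perp$ then means that $x$ has the same sum $c$ along every surviving path of $\mathcal T$. A solution multiplies $\lambda$ by $e^c$.

A slice consists of variables $H,J,X,Y$ followed by a transfer decision. All are binary except $J$. The variables $H$ and $J$ each have a single stage.

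When $H=0$, use fixed stages $X_0$ and $Y_0$, with first symbols $o$ and $o'$, and a single transfer stage. When $H=1$, the value of $J$ selects the stages of $X$ and $Y$. Each path then has its own transfer stage, except as stated below.

Reserve a value $j_0$ of $J$, and give the path $(1,j_0,o,o')$ the transfer stage used when $H=0$. Then every $x\in K^\perp$ is constant on the symbols of each of $H$, $J$, $X_0$ and $Y_0$. By (4), every solution vanishes on these four stages.

Let $\alpha,\alpha'$ be symbols of $X$, and $\beta,\beta'$ symbols of $Y$. Take two new values $j,j'$, and give the paths $(1,j,\alpha,\beta)$ and $(1,j',\alpha',\beta')$ a common transfer stage. This imposes on solutions the relation
$$x_\alpha+x_\beta=x_{\alpha'}+x_{\beta'}.$$
With $o$ and $o'$ as zeros, such relations can copy a value from an $X$ symbol to a $Y$ symbol, add or subtract two values, and equate two values. We store each new value in the first symbol of a new auxiliary stage.

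Introduce stages $X_1,\dots,X_k$ with symbols $a_i,b_i$. By repeated doubling, polynomially many relations impose
$$x_{b_i}=\sum_jA_{ij}x_{a_j}\quad(1\le i\le k),\qquad x_{a_*}=\sum_jx_{a_j},$$
where $a_*$ is an auxiliary symbol of $X$. Finally, reserve a value $j_*$ and let the path $(1,j_*,a_*,o')$ survive without a transfer decision. This forces $c=x_{a_*}$.

Every solution for this 2T-DCEG thus gives a solution of $\mathcal P$ with $c=x_{a_*}=x(\ell)$. Conversely, a small solution of $\mathcal P$ extends as follows.

1. Set $x=0$ on $H$, $J$, $X_0$ and $Y_0$, and give the first auxiliary symbols their computed values.
2. Use (4) to fix the second auxiliary symbols.
3. Choose the staying symbols so that every surviving path has sum $x(\ell)$. The imposed relations make this consistent.
4. Use (4) to fix the transfer symbols.

Steps 2 and 4 are possible for all sufficiently small solutions, uniformly over compact sets of parameters. So $\lambda$ and $\theta_{a_*}$ are identified when $\ell$ is identified in $\mathcal P$, and are not identified when $\ell$ is movable. This proves coNP-hardness. ∎
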